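# The Value of More Arms in High-Dimensional Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for structured tensor bandits usually omit the number $K$ of arms offered per round, or treat it as a constant. We determine its effect when rewards are linear and contexts are uniform on the unit sphere of $d\times\cdots\times d$ tensors of order $N\ge3$. For bounded multilinear rank, the minimax regret after an initial linear phase is $\sqrt{T\min\{d\log K,\,d^N\}}$, up to constants. It therefore keeps growing long after $\log K$ exceeds the number of parameters, and uniform exploration gives optimal estimates until $\log K$ reaches $d^{N-1}$. We also solve slice-wise low-rankness and fiber-wise sparsity, up to factors of $\log d$. The three structures agree at both extremes of $K$ and differ polynomially in between, where fiber-wise sparsity passes through four phases.

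## I. Introduction

In a contextual bandit, an agent repeatedly picks one of $K$ arms after seeing their features. When the features describe interactions among several entities they form tensors, and the unknown parameter is usually given a low-dimensional structure.

Li, Yang, Wang and Tang [1] treat several such structures with one algorithm, G-ELTC. It picks arms uniformly at random, fits a regularized estimator, and then commits. The algorithm sees $K$ contexts per round, but $K$ appears in none of its bounds. A larger menu should matter in two ways. It improves the best arm, which raises regret. It also lets the agent aim its measurements, which might make uniform exploration wasteful. We ask:

*How does the optimal regret depend on $K$, and how large must $K$ be before aiming helps?*

We answer this for the context law that [1] gives as its example, the uniform distribution on the sphere. Our contributions are as follows.

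- We prove structure-independent upper and lower bounds. Both treat a menu as a source of two kinds of data: an isotropic sketch of the parameter, and aimed measurements whose energy is proportional to $\log K$.
- For bounded multilinear rank we find the minimax regret and estimation error up to constants, for all $d$, $K$ and $T$. The main step shows that a sketch too weak to reveal a rank-one tensor does not shorten an adaptive search for it either.
- For slices and fibers the sketch does shorten the search. This produces a phase in which regret grows as $(\log K)^{1/4}$.

Earlier matching bounds for low-rank bandits keep $K$ fixed [2] or allow a continuum of actions [3], [4]. To our knowledge the range between has not been determined. Appendix A discusses related work.

## II. Preliminaries and Notations

Fix $N\ge3$ and $d\ge2$. Put $D=d^N$ and identify tensors with vectors in $\mathbb R^D$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\times_j$ for the mode-$j$ product. For a tensor $A$ of order $q$, let $A(v_1,\dots,v_q)=\langle A,v_1\otimes\cdots\otimes v_q\rangle$. Its maximum over unit vectors is $\|A\|_{\rm sp}$.

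The letter $G$ denotes a standard Gaussian tensor. The norms $\psi_1$ and $\psi_2$, Bernstein's inequality, Gaussian concentration and volumetric nets are as in [5]. Constants $c,C$ may change between lines, and subscripts show what they depend on.

**Definition 1 (Structures).** Let $1\le r,s\le d$.

- $\mathbb S_{\rm tensor}(r)$ consists of the tensors whose $N$ mode unfoldings have rank at most $r$.
- $\mathbb S_{\rm slice}(r)$ consists of the tensors whose $(1,2)$-slices have ranks summing to at most $r$.
- $\mathbb S_{\rm fiber}(s)$ consists of the tensors with at most $s$ nonzero mode-1 fibers.

## III. Problem Setting

In round $t\le T$ the agent sees a menu $X_{t,1},\dots,X_{t,K}$ with $K\ge2$. It selects one element $X_t$ and observes $y_t=\langle X_t,\Theta^*\rangle+\varepsilon_t$. Its regret is
$$R_T=\sum_{t\le T}\Big(\max_{i\le K}\langle X_{t,i},\Theta^*\rangle-\langle X_t,\Theta^*\rangle\Big).$$

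**Assumption 1 (Contexts and noise).** The contexts are uniform on the unit sphere of $\mathbb R^D$, the noises are $\mathcal N(0,1)$, and all are independent.

**Assumption 2 (Parameter).** $\Theta^*$ lies in a known closed cone $\mathbb S$, not necessarily convex, and $\|\Theta^*\|\le1$.

Let $\mathfrak R(\mathbb S)$ be the minimax value of $\mathbb ER_T$. Let $\mathfrak E(\mathbb S)$ be the minimax value of $\mathbb E\|\hat\Theta-\Theta^*\|$ over all selection rules and estimators using $T$ rounds. Define
$$L=\min\{\log K,D\},\qquad \kappa=\mathbb E\max_{i\le K}\langle X_{t,i},a\rangle\quad(\|a\|=1).$$
Lemma 3 shows that $\kappa\asymp\sqrt{L/D}$. All our rates have the form
$$B_T(H)=\min\Big\{T\sqrt{L/D},\ \sqrt{HT}\Big\},\qquad E_T(H)=\min\Big\{1,\ \sqrt{DH/(LT)}\Big\}.$$

**Remark 1.** This is the identity-link case of the model in [1]. Every policy has expected regret at most $2\kappa T$, which accounts for the first term of $B_T$.

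## IV. Main Results

### A. The Unified Algorithm

The structure enters the algorithm only through an estimation procedure.

**Definition 2 (Sensing cost).** Let $\theta\in\mathbb S$ with $\|\theta\|\le1$, and let $\sigma\ge1$. A procedure may adaptively make two kinds of call.

- A *probe* at $w$, with $\|w\|\le1$, returns $\langle w,\theta\rangle$ plus noise of conditional mean zero and variance at most $\sigma^2$.
- A *sketch* returns an independent copy of a random tensor $Z$ with $\mathbb EZ=\theta$ and $\|\langle Z-\theta,v\rangle\|_{\psi_1}\le\sigma\sqrt L$ for all unit $v$.

The cone $\mathbb S$ has *cost* $H\ge1$ if, for every $n$, some procedure with at most $n$ calls achieves $\mathbb E\|\hat\theta-\theta\|^2\le H\sigma^2/n$ in all such instances.

In the bandit we take $\theta=\kappa\Theta^*$. To *steer toward* a unit tensor $a$ means to play the arm $X$ that maximizes $\langle X,a\rangle$. Write $\xi=\langle X,a\rangle$. Given a center $a$ and a width $\eta\le1/2$, calls are served as follows.

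- **Probe at $w$.** Steer once toward each of $(a\pm\eta w)/\|a\pm\eta w\|$ and observe $y_\pm$. Return $(\|a+\eta w\|y_+-\|a-\eta w\|y_-)/(2\eta)$.
- **Sketch, if $\mathbb E\xi^2\le1/2$.** Steer toward $a$, observe $(X,y)$, and return
$$y\Big(a+\frac{\kappa(D-1)}{1-\mathbb E\xi^2}(X-\xi a)\Big).$$
- **Sketch, otherwise.** Probe at a uniform unit tensor $w$, obtain $z$, and return $Dzw$.

> **Algorithm 1: Steer, Sketch and Probe**
>
> **Input:** a procedure of cost $H$. Set $\hat\theta_0=0$.
>
> For epochs $k=1,2,\dots$, each of $2^{k+1}$ rounds:
>
> 1. Set $a=\hat\theta_{k-1}/\|\hat\theta_{k-1}\|$, or any unit tensor if $\hat\theta_{k-1}=0$.
> 2. Set $\Delta_k=\sqrt{H/2^k}$ and $\eta^2=\Delta_k/(4\max\{\Delta_k,\|\hat\theta_{k-1}\|\})$.
> 3. Run the procedure with $2^k$ calls, and let $\hat\theta_k$ be its output.
> 4. Steer toward $a$ in any remaining rounds.

**Theorem 1 (Structure-independent upper bound).** If $\mathbb S$ has cost $H$, then Algorithm 1 has $\mathbb ER_T\le CB_T(H)$. Moreover $\mathfrak E(\mathbb S)\le CE_T(H)$. The constant is universal.

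### B. Regret Analysis

The lower bound depends on how much a Gaussian sketch can concentrate the posterior along any one direction. From now on $\delta=1/200$.

**Definition 3 (Hidden prior).** Let $U$ be a random unit tensor with the same law as $-U$ and with $\mathbb EUU^\top=I/D$. Let $b\ge\log(D/\delta)$, $r\le\sqrt D$ and $Y=\sqrt b\,U+G$, with $G$ independent of $U$. We call $U$ *$(b,h,r)$-hidden* if, with probability at least $1-\delta$,
$$\|\operatorname{Cov}(U\mid Y)\|_{\rm op}\le1/h,\qquad \|\mathbb E[UU^\top\mid Y]\|_{\rm op}\le\delta^3/r.\tag{1}$$

**Theorem 2 (Structure-independent lower bound).** We have $\mathfrak R(\mathbb S)\ge cB_T(H)$ and $\mathfrak E(\mathbb S)\ge cE_T(H)$, with $c$ universal, in each of the following cases.

(i) $U$ is $(b,h,r)$-hidden, $\mathbb S$ contains all sums of $r$ points of its support, and $H=r\min\{bL,h\}$.

(ii) $\mathbb S$ contains a subspace of dimension $k$, and $H=k\min\{k,L\}$.

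Each corollary below follows from these theorems, so it also holds with $(\mathfrak E,E_T)$ in place of $(\mathfrak R,B_T)$.

#### 1) Tensor-Wise Low-Rankness

Let $V_q=u_1\otimes\cdots\otimes u_q$, where the $u_j$ are independent uniform unit vectors in $\mathbb R^d$.

**Lemma 1.**

(a) $\mathbb S_{\rm tensor}(r)$ has cost $C_N(rd+r^N)L$.

(b) Using probes alone, tensors of order $q\ge3$ and multilinear rank at most $r$ have cost $C_{q,r}d^q$. For $q=2$ the cost is $C_rd^2\log^2d$.

(c) For $d\ge d_0(N)$ and $r\le d$, the tensor $V_N$ is $(c_Nd,\ c_ND,\ r)$-hidden.

**Corollary 1.** Let $H=r\min\{dL,D\}$. For all $d,K,T$,
$$c_NB_T(H)\le\mathfrak R(\mathbb S_{\rm tensor}(r))\le C_{N,r}B_T(H).$$
If $r^{N-1}\le d$ and $L\le d^{N-1}$, the upper constant depends on $N$ only.

For an unstructured parameter, the dependence on $K$ stops once $\log K$ reaches the number of unknowns. Here there are about $rd$ unknowns, yet the rate $\sqrt{rdT\log K}$ persists until $\log K=d^{N-1}$. For fixed $r$, Corollary 1 also improves, on this context law, the bound $\tilde O(d^{N/3}r^{1/3}T^{2/3})$ stated in [1] wherever that bound is sublinear.

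**Remark 2.** Suppose $r^{N-1}\le d$ and $L\le d^{N-1}$. Then the optimal estimation error is of order $\min\{1,\sqrt{rdD/T}\}$, with no dependence on $K$. Uniform selection attains it, by the proof of Lemma 1(a) applied to the sketches $Dy_tX_t$. In this range, no adaptive rule estimates better than the uniform exploration used in [1], except by a constant factor.

#### 2) Slice-Wise Sparsity and Low-Rankness

For $q\in\{1,2\}$, fixing the last $N-q$ indices divides a tensor into $M=D/g$ *blocks* of $g=d^q$ entries. These are fibers for $q=1$ and slices for $q=2$. Put
$$\Lambda_g=\min\{L\sqrt g,\ \sqrt{DL}\}.$$

**Lemma 2.**

(a) Suppose $\theta$ has at most $s$ nonzero blocks. With $n$ calls one can select $s$ blocks so that the expected squared norm of $\theta$ outside them is at most $Cs\Lambda_g\log(D)\,\sigma^2/n$.

(b) Let $U$ equal $V_q$ on one uniformly chosen block and zero elsewhere. Suppose $d\ge d_0(N)$, $r\le d$ and $\log(D/\delta)\le b\le\sqrt{g/\log D}$. Then $U$ is $(b,\ c_ND/b,\ r)$-hidden.

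**Corollary 2.** Let $H=\min\{dL,\sqrt{DL}\}$. Then
$$c_NB_T(rH/\log d)\le\mathfrak R(\mathbb S_{\rm slice}(r))\le C_{N,r}B_T(H\log^2d).$$

The change from $h\asymp D$ to $h\asymp D/b$ has a simple cause. A weak sketch is always slightly correlated with the parameter. In the tensor-wise case this correlation is predictable, so probing along the sketch teaches little. With blocks, it is present only in the unknown active block. Probing each block along its own part of the sketch therefore tests whether that block is active.

#### 3) Extension to Fiber-Wise Sparsity

**Corollary 3.** Let $H=sd\min\{L,sd\}+s\min\{L\sqrt d,\sqrt{DL}\}$. Then
$$c_NB_T(H/\log d)\le\mathfrak R(\mathbb S_{\rm fiber}(s))\le C_NB_T(H\log d).$$

The first term of $H$ pays for estimating the active fibers, and the second for locating them.

The fiber-wise bound $\tilde O((sd)^{1/3}T^{2/3})$ in [1] therefore cannot hold uniformly in $K$. For $N=3$, $s=1$ and $T=L=d^3$ it reads $\tilde O(d^{7/3})$, while the regret is at least $cd^3/\sqrt{\log d}$.

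## V. Comparison of the Three Structures

The transitions occur at exponentially large $K$, so we compare rates and report no simulations. Take $N=3$ and $r=s=1$, so that each structure has order $d$ free parameters. The table gives the value of $H$ for which the minimax regret is $B_T(H)$. The last two rows hold up to logarithms.

| Structure | $L\le d$ | $d\le L\le d^{3/2}$ | $d^{3/2}\le L\le d^2$ | $d^2\le L\le d^3$ |
|---|---|---|---|---|
| Rank-one tensor | $dL$ | $dL$ | $dL$ | $d^3$ |
| One rank-one slice | $dL$ | $d^{3/2}L^{1/2}$ | $d^{3/2}L^{1/2}$ | $d^{3/2}L^{1/2}$ |
| One fiber | $dL$ | $d^2$ | $d^{1/2}L$ | $d^{3/2}L^{1/2}$ |

The rows agree for $L\le d$ and at $L=d^3$. At $L=d^{3/2}$ they equal $d^{5/2}$, $d^{9/4}$ and $d^2$.

## VI. Conclusion

For small menus, the number of free parameters determines the regret. For large menus, it also matters whether undirected data can guide directed measurements. This separates three structures that a parameter count treats alike.

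Our results assume linear rewards and spherical contexts. We have not determined the dependence on $r$ in Corollary 2, or outside the stated range in Corollary 1. The low-rank procedures use exact projections onto $\mathbb S$, and we make no claim about their running time.

## Appendix A: Related Works

Sivakumar, Wu and Banerjee [6] show that greedy play on Gaussian menus explores implicitly and has square-root regret for structured parameters. Our sketches use the same effect. Liu, Kang and Lee [2] obtain matching bounds, up to logarithms, for low-rank matrices and slices at fixed $K$. They allow unknown links and a class of context densities, but their upper bound grows polynomially in $K$ and their lower bound decays as $1/K$. Without structure, the dependence on $\log K$ is studied in [7].

With a continuum of actions, Rusmevichientong and Tsitsiklis [8] use the curvature of the ball to turn estimation error into regret. Theorem 1 builds on that idea. Huang et al. [3] use noisy power iterations to obtain $\tilde O(\sqrt{d^qT})$ regret for low-rank polynomial rewards of degree $q$, and Lemma 1(b) adapts their method. Related initial search phases appear in [4], [9].

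Our change of measure follows lower bounds for adaptive sensing [10]. Screening before estimation appears in [11]. The curvature argument in Lemma 6 is the one used for spherical spin glasses at high temperature [12]. Lemma 4 is an instance of splitting by sufficiency [14], and Lemma 5 uses the projection estimator of [15].

What is new here is the reduction of a menu to a sketch plus probes, and the matching bounds on how the two interact.

## Appendix B: Auxiliary Lemmas

**Lemma 3 (Selected arms).** Let $X$ be selected from a menu by any rule, and let $P$ be a fixed orthogonal projection of rank $m$. Then $\mathbb E\|PX\|^2\le(4L+1.5m)/D$. Also, $\kappa\asymp\sqrt{L/D}$.

*Proof.* Write the arms as $X_i=G_i/\|G_i\|$, where norms and directions are independent. Jensen's inequality in $\|G_i\|^2$ gives
$$\mathbb Ee^{D\|PX_i\|^2/4}\le\mathbb Ee^{\|PG_i\|^2/4}=2^{m/2}.$$
Hence $\mathbb Ee^{D\|PX\|^2/4}\le K2^{m/2}$. A second use of Jensen proves the first claim when $\log K\le D$. Otherwise that claim is trivial.

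The case $m=1$ gives the upper bound on $\kappa$. For the lower bound, monotonicity in $K$ lets us assume $\log K\le D$. With $\xi=\max_i\langle X_i,a\rangle$,
$$c\sqrt{\log K}\le\mathbb E\max_i\langle G_i,a\rangle\le\mathbb E\max_i\|G_i\|\cdot\mathbb E\xi_+\le C\sqrt D\,\mathbb E\xi_+.$$
Since $K\ge2$, we have $\mathbb P(\xi<-t)\le\mathbb P(\xi>t)/2$ for $t>0$. Thus $\kappa\ge\mathbb E\xi_+/2$. ∎

**Lemma 4 (Splitting a Gaussian observation).** Given $W_0\sim\mathcal N(p\theta,pI)$, a simulator that does not know $\theta$ can answer adaptive queries $x_t$ for as long as $\sum_tx_tx_t^\top\preceq pI$. Given $\theta$ and the earlier queries and answers, the answer to $x_t$ has law $\mathcal N(\langle x_t,\theta\rangle,1)$.

*Proof.* The simulator holds a vector $W$ whose conditional law is $\mathcal N(V\theta,V)$, starting from $V=pI$. For a query $x$, put $V'=V-xx^\top\succeq0$. Consider independent $z\sim\mathcal N(\langle x,\theta\rangle,1)$ and $W'\sim\mathcal N(V'\theta,V')$. Their likelihood ratio against $\theta=0$ is
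$$\exp\big(\langle\theta,zx+W'\rangle-\theta^\top V\theta/2\big).$$
So $zx+W'$ is sufficient for $\theta$, and it has the same law as $W$. The simulator samples $(z,W')$ from their conditional law given $zx+W'=W$, which does not involve $\theta$. It returns $z$ and keeps $W'$. ∎

**Lemma 5 (Projection).** Let $\mathbb F$ be a subset of the unit ball with at most $e^f$ points, where $f\ge1$. Suppose that for every $A$,
$$\sup\{\langle A,v\rangle:v\in\mathbb S-\mathbb S,\ \|v\|\le1\}\le2\max_{v\in\mathbb F}\langle A,v\rangle.$$
Then $\mathbb S$ has cost $CfL$.

*Proof.* If $n<f$, output zero. Otherwise let $\bar Z$ be the average of $n$ sketches, and let $\hat\theta$ be a nearest point of $\mathbb S$. Expanding $\|\bar Z-\hat\theta\|^2\le\|\bar Z-\theta\|^2$ gives $\|\hat\theta-\theta\|\le4\max_{\mathbb F}\langle\bar Z-\theta,v\rangle$. By Bernstein's inequality and a union bound, the second moment of this maximum is at most $C\sigma^2L(f/n+f^2/n^2)$. ∎

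**Lemma 6 (Tilted rank-one tensors).** Let $q\ge1$, $d\ge4$ and $\Psi(Z)=\log\mathbb Ee^{\langle Z,V_q\rangle}$. If $\|Z\|_{\rm sp}\le d/(4q)$, then
$$\|\nabla^2\Psi(Z)\|_{\rm op}\le q!\,(4/d)^q,\qquad\|\nabla\Psi(Z)\|\le q!\,(4/d)^q\|Z\|.$$

*Proof.* The gradient and Hessian are the mean and covariance of $V_q$ under the density proportional to $e^{Z(u_1,\dots,u_q)}$ on $(S^{d-1})^q$.

We use the Bakry–Émery criterion [13]. On a compact connected manifold, if $\mathrm{Ric}-\mathrm{Hess}\,F\succeq\lambda>0$, then the law with density proportional to $e^F$ satisfies $\operatorname{Var}f\le\lambda^{-1}\mathbb E\|\nabla f\|^2$.

Here $\mathrm{Ric}=d-2$. Along a geodesic with velocity $w=(w_1,\dots,w_q)$, the second derivative of $Z(u_1,\dots,u_q)$ has absolute value at most
$$\|Z\|_{\rm sp}\Big(\sum_j\|w_j\|\Big)^2\le d\|w\|^2/4.$$
So we may take $\lambda=d/4$.

For $S\subseteq\{1,\dots,q\}$, write $u_S=\bigotimes_{j\in S}u_j$, with $u_\emptyset=1$. If $S$ is nonempty and proper, then $\mathbb Eu_S=0$. Indeed, negating one factor inside $S$ and one outside preserves the tilted law. We claim that for nonempty $S$ and all $A$,
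$$\operatorname{Var}\langle A,u_S\rangle\le|S|!\,(4/d)^{|S|}\|A\|^2.$$
Let $A^{j,i}$ be $A$ with its $j$th index fixed at $i$. The Poincaré inequality gives
$$\operatorname{Var}\langle A,u_S\rangle\le\frac4d\sum_{j\in S}\sum_{i\le d}\mathbb E\langle A^{j,i},u_{S\setminus j}\rangle^2.$$
This proves the claim for $|S|=1$. For larger $S$, each expectation on the right is a variance. The claim then follows by induction, since $\sum_i\|A^{j,i}\|^2=\|A\|^2$.

Taking $S=\{1,\dots,q\}$ bounds the Hessian. Integrating it from $0$ to $Z$ bounds the gradient, since $\nabla\Psi(0)=0$. ∎

## Appendix C: Proof of Theorem 1

*The calls are valid.* An arm steered toward $a$ has the form $X=\xi a+\sqrt{1-\xi^2}\,W$. Here $W$ is uniform on the unit sphere of $a^\perp$ and independent of $\xi$. Therefore $\|y\|_{\psi_2}\le C$, and
$$\mathbb Ey=\langle a,\theta\rangle,\qquad\mathbb E[y(X-\xi a)]=\frac{1-\mathbb E\xi^2}{D-1}(I-aa^\top)\Theta^*.$$
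Hence probes and both kinds of sketch are unbiased. A probe has $\psi_2$ norm at most $C/\eta$.

Marginals of a uniform unit vector have $\psi_2$ norm at most $C/\sqrt D$, and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. So marginals of the first sketch have $\psi_1$ norm at most $C(1+\kappa\sqrt D)\le C\sqrt L$. For the second sketch the bound is $C\sqrt D/\eta$. That sketch is used only when $\mathbb E\xi^2>1/2$, which forces $L\ge cD$ by Lemma 3.

Definition 2 thus applies with $\sigma=C/\eta$. For the estimation bound, make $\lfloor T/2\rfloor$ calls with $\eta=1/2$ and project $\hat\theta/\kappa$ onto the unit ball.

*Error across epochs.* Let $\nu=\|\theta\|$, which we may assume positive, and let $e_k=\|\hat\theta_k-\theta\|$. By the choice of $\eta$,
$$\mathbb E[e_k^2\mid\text{past}]\le C\Delta_k\max\{\Delta_k,\|\hat\theta_{k-1}\|\}\le C\Delta_k(\Delta_k+\nu+e_{k-1}).$$
We claim that
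$$\mathbb Ee_k^2\le C'\Delta_k(\Delta_k+\nu).\tag{2}$$
This holds for $k=0$, because $\Delta_0=\sqrt H\ge1\ge\nu$. If it holds at $k-1$, then $\mathbb Ee_{k-1}\le\sqrt{2C'}(\Delta_k+\nu)$. So it holds at $k$, provided $C'\ge C(1+\sqrt{2C'})$.

*Regret.* Steering toward a unit tensor $a'$ has expected regret
$$\nu-\langle a',\theta\rangle=\frac\nu2\|a'-\theta/\nu\|^2.$$
In epoch $k$ we have $\|a'-a\|\le2\eta$ and $\|a-\theta/\nu\|\le2\min\{1,e_{k-1}/\nu\}$. Put $F_k=\min\{\nu,e_{k-1}^2/\nu\}$. The regret per round is then at most $4\nu\eta^2+4F_k$.

If $\|\hat\theta_{k-1}\|\ge\nu/2$, then $\nu\eta^2\le\Delta_k/2$. Otherwise $e_{k-1}>\nu/2$, and $\nu\eta^2\le\nu/4\le F_k$. Also $\mathbb EF_k\le C\Delta_k$: this is trivial if $\nu\le\Delta_k$, and follows from (2) otherwise.

Epoch $k$ therefore costs at most $C2^k\Delta_k=C\sqrt{H2^k}$. Only epochs with $2^k\le2T$ begin, so the total is at most $C\sqrt{HT}$. Remark 1 supplies the other term of $B_T$. ∎

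## Appendix D: Proof of Theorem 2

We bound a Bayes risk, so we may fix a deterministic policy and estimator. The *history* consists of all menus and rewards. Let $\nu=c_0E_T(H)$, where $c_0\le1/10$ is a small universal constant.

**Step 1: A sufficient condition.** Suppose a prior on $\mathbb S$ satisfies $\mathbb E\|\Theta\|^2=\nu^2$ and $\mathbb E\|\Theta\|^4\le3\nu^4$. Suppose also that
$$\mathbb E\langle v,\Theta\rangle\le0.21\nu\quad\text{for every unit-valued function }v\text{ of the history}.\tag{3}$$
Hölder's inequality gives $\mathbb E\|\Theta\|\ge\nu/\sqrt3$.

Let $\bar\Theta$ be the posterior mean before round $t$. The new menu is independent of $\Theta$ and the past. Applying (3) with $v=\bar\Theta/\|\bar\Theta\|$ gives
$$\mathbb E\langle X_t,\Theta\rangle=\mathbb E\langle X_t,\bar\Theta\rangle\le\kappa\,\mathbb E\|\bar\Theta\|\le0.21\kappa\nu.$$
The best arm earns $\kappa\|\Theta\|$ on average. Parameters with $\|\Theta\|>1$ contribute at most $2\kappa\,\mathbb E\|\Theta\|^2\le0.2\kappa\nu$ to the Bayes regret of a round. The admissible parameters therefore contribute at least
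$$(1/\sqrt3-0.41)\kappa\nu\ge\kappa\nu/7.$$
Summing over rounds gives the regret bound.

For an estimator $\hat\Theta$, take $v=\hat\Theta/\|\hat\Theta\|$, or any unit tensor if $\hat\Theta=0$. Then $2\|\hat\Theta-\Theta\|\ge\|\Theta\|-\langle v,\Theta\rangle$. The same truncation gives $\mathfrak E(\mathbb S)\ge\nu/14$.

**Step 2: Case (ii).** Let $P$ project onto the subspace, and take $\Theta\sim\mathcal N(0,\nu^2P/k)$. The moment conditions hold. On the subspace, the final posterior covariance is $(kI/\nu^2+V)^{-1}$, where $V=\sum_tPX_tX_t^\top P$. By Lemma 3, the final posterior mean satisfies
$$\mathbb E\|\bar\Theta\|^2=\nu^2-\mathbb E\operatorname{tr}(kI/\nu^2+V)^{-1}\le\frac{\nu^4}{k^2}\mathbb E\operatorname{tr}V\le\frac{4\nu^4T(L+k)}{k^2D}\le8c_0^2\nu^2.$$
This gives (3). The remaining steps treat case (i).

**Step 3: The prior.** Let $U_1,\dots,U_r$ be independent copies of $U$. Put $\beta=\nu/\sqrt r$ and $\Theta=\beta\sum_iU_i$. By symmetry, $\mathbb E\|\sum_iU_i\|^2=r$ and $\mathbb E\|\sum_iU_i\|^4\le3r^2$.

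The off-diagonal part of the Gram matrix of the $U_i$ has expected squared Frobenius norm at most $r^2/D\le1$. Hence
$$\mathbb E\Big\|\sum_iU_iU_i^\top\Big\|_{\rm op}\le2.\tag{4}$$

**Step 4: Splitting each arm.** For any past history, let $S_t$ be the average of $X_tX_t^\top$ over the new menu. Let $P_t$ project onto the eigenspaces of $S_t$ with eigenvalue above $3/D$. Write $X_t'=P_tX_t$ and $X_t''=X_t-X_t'$.

The rank of $P_t$ is at most $D\operatorname{tr}(P_tS_t)/3$. Lemma 3 therefore gives $\operatorname{tr}(P_tS_t)\le4L/D+\operatorname{tr}(P_tS_t)/2$. Thus
$$\mathbb E[\|X_t'\|^2\mid\text{past}]\le8L/D,\qquad\mathbb E[X_t''X_t''^\top\mid\text{past}]\preceq3I/D.\tag{5}$$
These bounds hold however the earlier rewards were generated.

Since $\|X_t''\|\le1$, we have $\exp(X_t''X_t''^\top)\preceq I+2X_t''X_t''^\top$. Following [16], apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ one round at a time. This gives
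$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t''X_t''^\top\Big)\le De^{6T/D}.$$
Put $p=b/\beta^2$. The choice of $\nu$ gives $p\ge c_0^{-2}\max\{b,T/D\}$, so $p\ge12T/D+2\log(D/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$2\sum_{t\le T}X_t''X_t''^\top\preceq pI.\tag{6}$$

**Step 5: Two comparison experiments.** Fix $i$. Draw $Y=\sqrt b\,U_i+G$ and put $m(Y)=\mathbb E[U_i\mid Y]$. Given $U_i$, we have $\sqrt p\,Y\sim\mathcal N(p\beta U_i,pI)$.

Give $\sqrt p\,Y$ to the simulator of Lemma 4, and let $z_t$ be its answer to the query $\sqrt2X_t''$. Once its budget is exceeded, set $z_t=0$. In experiment $\mathbf P$, the policy receives the rewards
$$y_t=\beta\sum_{j\ne i}\langle X_t,U_j\rangle+\frac{z_t}{\sqrt2}+\beta\langle X_t',U_i\rangle+\varepsilon_t',$$
where the $\varepsilon'_t\sim\mathcal N(0,1/2)$ are independent. On the event (6), the joint law of $(U_1,\dots,U_r)$ and the history agrees with the true law. So these two laws are within total variation $\delta$.

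Experiment $\mathbf Q$ is the same, except that $\langle X_t',m(Y)\rangle$ replaces $\langle X_t',U_i\rangle$. Under $\mathbf Q$, the history is independent of $U_i$ given $Y$. If $Y$ satisfies (1), the chain rule and (5) give
$$\mathrm{KL}\big(\mathbf Q(\cdot\mid Y)\,\|\,\mathbf P(\cdot\mid Y)\big)=\beta^2\sum_t\mathbb E_{\mathbf Q}\big[X_t'^\top\operatorname{Cov}(U_i\mid Y)X_t'\mid Y\big]\le\frac{8\nu^2LT}{rDh}\le8c_0^2.$$
For $c_0\le\delta/2$, Pinsker's inequality bounds the conditional total variation by $\delta$.

**Step 6: Proof of (3).** Let $v$ be a unit-valued function of the history. If $Y$ satisfies (1), then $\mathbb E_{\mathbf Q}[\langle v,U_i\rangle^2\mid Y]\le\delta^3/r$. So $|\langle v,U_i\rangle|>\delta/\sqrt r$ has conditional $\mathbf Q$-probability at most $\delta$.

Add the failure probability of (1) and the two total variation bounds. Under the true law,
$$\mathbb P\big(|\langle v,U_i\rangle|>\delta/\sqrt r\big)\le4\delta.$$
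The expected number of indices with this property is at most $4\delta r$. Cauchy–Schwarz and (4) then give
$$\mathbb E\sum_i\langle v,U_i\rangle\le\delta\sqrt r+\sqrt{4\delta r}\cdot\sqrt2=0.205\sqrt r.$$
Multiplying by $\beta$ proves (3). ∎

## Appendix E: Proof of Lemma 1

**Part (a).** Every difference of norm at most one has the form $\mathcal C\times_1A_1\cdots\times_NA_N$. Here $A_j\in\mathbb R^{d\times2r}$, $\|A_j\|_{\rm op}\le1$ and $\|\mathcal C\|\le1$.

Take a $1/4$-net for $\mathcal C$ and a $1/(4N)$-net in operator norm for each $A_j$. By multilinearity, restricting to these nets loses at most half of the supremum of any linear functional over all such products. The resulting set has at most $9^{(2r)^N}(1+8N)^{2rdN}$ points. Apply Lemma 5.

**Part (b).** Constants here depend on $q$ and $r$. Let $\omega=1$ for $q\ge3$ and $\omega=\log^2(ed)$ for $q=2$. Put $\tau(n)=C_1\omega d^q\sigma^2/n$, with $C_1$ large.

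*Step 1: Finding one direction.* Let $A$ have multilinear rank at most $2r$ and satisfy $\tau(n)\le\|A\|^2\le4$. We show that $n$ probes of $A$ yield unit vectors with
$$\mathbb P\big(|A(v_1,\dots,v_q)|\ge c_1\|A\|\big)\ge c_1.\tag{7}$$

For the analysis, let $\Pi_j$ project onto the mode-$j$ column space of $A$. Define
$$\rho_j=\|\Pi_jv_j\|,\qquad\gamma=\frac{|A(v_1,\dots,v_q)|}{\rho_1\cdots\rho_q}.$$
Start from independent uniform unit vectors $v_j$. The directions $\Pi_jv_j/\rho_j$ are uniform and independent of the $\rho_j$. So $\gamma\le\|A\|$ and $\mathbb E\gamma^2\ge\|A\|^2/(2r)^q$. With probability at least $c$, therefore, every $\rho_j\ge1/(8\sqrt d)$ and $\gamma\ge2\gamma_0$, where $\gamma_0=c\|A\|$. Condition on this event.

Let $\ell_*=\lfloor\log_2(2\sqrt d)\rfloor$, and perform sweeps $\ell=0,\dots,\ell_*-1$. Set $w_\ell=2^{-\ell-1}$ if $q\ge3$, and $w_\ell=1/\ell_*$ if $q=2$. Sweep $\ell$ updates $j=1,\dots,q$ in turn:

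1. Let $z\in\mathbb R^d$ be the contraction of $A$ with all $v_i$, $i\ne j$.
2. Probe each coordinate of $z$ exactly $m_\ell=\lfloor w_\ell n/(qd)\rfloor$ times, and average to obtain $z+\zeta$.
3. Replace $v_j$ by $(z+\zeta)/\|z+\zeta\|$.

The condition $\tau(n)\le4$ ensures $m_\ell\ge1$. When it fails, the routine just returns the initial vectors. Conditionally on the past, $\mathbb E\zeta\zeta^\top\preceq\sigma^2I/m_\ell$.

Put $\rho=2^\ell/(8\sqrt d)\le1/8$ and $\alpha_\ell=2^{-\ell}/(8q)$. Call an update *good* if
$$\|\Pi_j\zeta\|\le\alpha_\ell\gamma_0\rho^{q-1}\quad\text{and}\quad\|\zeta\|\le\gamma_0\rho^{q-2}/8.$$
By Markov's inequality, an update fails to be good with probability at most
$$\frac{C\sigma^2d^q\,4^{-\ell(q-2)}}{w_\ell\,n\|A\|^2}.$$
These probabilities sum to at most $C/C_1\le1/2$.

Suppose all updates are good. We show by induction that $\gamma\ge\gamma_0$ and all $\rho_i\ge\rho$ throughout sweep $\ell$. Before an update, $z$ lies in the range of $\Pi_j$, so
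$$\|z\|\ge\gamma\prod_{i\ne j}\rho_i\ge\gamma_0\rho^{q-1}.$$
Hence $\|\Pi_j\zeta\|\le\alpha_\ell\|z\|$ and $\|\zeta\|\le\|z\|/(8\rho)$. After the update,
$$\gamma^{\rm new}\ge\frac{1-\alpha_\ell}{1+\alpha_\ell}\,\gamma\ge(1-2\alpha_\ell)\gamma,\qquad\rho_j^{\rm new}\ge\frac{1-\alpha_\ell}{1+1/(8\rho)}\ge2\rho.$$
Since $\sum_\ell2q\alpha_\ell\le1/2$, the induction closes. At the end every $\rho_j\ge1/8$, so $|A(v_1,\dots,v_q)|\ge8^{-q}\gamma_0$. This proves (7).

*Step 2: Small relative error.* Now let $A$ have multilinear rank at most $2r$ and norm at most 2. For each mode $j$, start with $Q_j=0$ and repeat the following $J$ times. Apply Step 1 to $A\times_j(I-Q_j)$, and enlarge the orthogonal projection $Q_j$ so that its range contains $v_j$. This residual has multilinear rank at most $2r$ and can be probed through $A$.

The squared norm of the residual never increases. While it is at least $\tau(n)$, (7) shrinks it by a factor $1-c_1^3$ in conditional expectation. Its final expectation is thus at most $(1-c_1^3)^J\|A\|^2+\tau(n)$.

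Finally, estimate $A\times_1Q_1\cdots\times_qQ_q$ by probing each of its at most $J^q$ coordinates $n$ times. For a large constant $J$, this uses $Cn$ probes in total and gives
$$\mathbb E\|\hat A-A\|^2\le\|A\|^2/16+C\tau(n).$$

*Step 3: Iteration.* Start from $\theta_0=0$. Apply Step 2 to $A=\theta-\theta_k$ with $n=2^k$. Let $\theta_{k+1}$ be a nearest point to $\theta_k+\hat A$ among tensors of multilinear rank at most $r$ and norm at most one. Then $\|\theta_{k+1}-\theta\|\le2\|\hat A-A\|$, so
$$\mathbb E\|\theta_{k+1}-\theta\|^2\le\tfrac14\mathbb E\|\theta_k-\theta\|^2+C\tau(2^k).$$
By induction, $\mathbb E\|\theta_k-\theta\|^2\le C\tau(2^k)$ after at most $C2^k$ probes. This is the stated cost.

**Part (c).** Let $b=c_Nd$ and $Z=\sqrt b\,Y$. Because $\|V_N\|=1$, the posterior is the tilted law of Lemma 6. A net argument shows that, with probability at least $1-e^{-d}$,
$$\|G\|_{\rm sp}\le C_N\sqrt d,\qquad\|G\|\le C\sqrt D.$$
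For small $c_N$, this gives $\|Z\|_{\rm sp}\le b+C_N\sqrt{bd}\le d/(4N)$ and $\|Z\|^2\le CbD$.

By Lemma 6, the posterior covariance has norm at most $C_N/D$, and the posterior mean has squared norm at most $C_Nb/D$. Their sum is at most $C_Nd/D\le C_N/d^2$. For $d\ge d_0(N)$ this is below $\delta^3/r$. The conditions $b\ge\log(D/\delta)$ and $r\le\sqrt D$ hold as well. ∎

## Appendix F: Proof of Corollary 1

For the upper bound, apply Theorem 1 with the cheaper of Lemma 1(a) and 1(b). If $r^{N-1}\le d$, part (a) has cost $C_NrdL$, which gives the last sentence of the corollary.

For $d\ge d_0(N)$, the lower bound follows from Theorem 2(i) and Lemma 1(c). For $d<d_0(N)$ we have $H\le C_N$, so Theorem 2(ii) with $k=1$ suffices. ∎

## Appendix G: Proof of Lemma 2

**Part (a).** Subscript $i$ denotes restriction to block $i$. Let $J$ be an odd integer in $[\log_2M+2,\log_2M+4]$, and put $n'=\lfloor n/(2J)\rfloor$. The claim is trivial unless $n\ge C\Lambda_g\log D$. That inequality makes all sample sizes below positive.

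Let $\bar Z$ be the average of $n'$ sketches. Define a statistic $S_i$ for each block.

- If $L\le M$, take a second average $\bar Z'$ and put $S_i=\langle\bar Z_i,\bar Z_i'\rangle$.
- If $L>M$, probe $\lfloor n'/M\rfloor$ times at $\bar Z_i/\|\bar Z_i\|$. Let $S_i$ be $\|\bar Z_i\|$ times the average answer, or zero if $\bar Z_i=0$.

Put $\tau=C\sigma^2L/n'$ and $\tau'=C\sigma^2\min\{L,M\}/n'$, so that $\operatorname{Cov}(\bar Z)\preceq\tau I$. In both cases, given $\bar Z$, the statistic $S_i$ has mean $\langle\bar Z_i,\theta_i\rangle$ and variance at most $\tau'\|\bar Z_i\|^2$.

Let $x_i=\|\theta_i\|^2$ and $\Delta=\sqrt{g\tau\tau'}=C\sigma^2\Lambda_g/n'$. Since $L\le D$, we have $\Delta\ge\tau\ge\tau'$. Hence
$$\mathbb ES_i=x_i,\qquad\operatorname{Var}S_i\le\tau x_i+\tau'(x_i+g\tau)\le2\Delta x_i+\Delta^2.$$
Repeat this $J$ times and let $\tilde S_i$ be the median. Select the $s$ blocks with the largest medians.

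For a nonzero block, Chebyshev's inequality gives $\mathbb P(S_i<x_i/2)\le12\Delta/x_i$. Markov's inequality for the number of such repetitions gives $\mathbb P(\tilde S_i<x_i/2)\le24\Delta/x_i$.

For a zero block, each repetition has $|S_i|>u\Delta$ with conditional probability at most $u^{-2}$. So $\mathbb P(|\tilde S_i|>u\Delta)\le(2/u)^J$. Let $S_0$ be the largest $|\tilde S_i|$ over zero blocks. A union bound, integrated from $u=4$, gives $\mathbb ES_0\le5\Delta$.

If a nonzero block $i$ is missed, some zero block was selected, so $\tilde S_i\le S_0$. Then either $\tilde S_i<x_i/2$ or $x_i\le2S_0$. The expected missed squared norm is therefore at most $34s\Delta$, as required.

**Part (b).** Constants depend on $N$. Let $\Psi$ be as in Lemma 6, and let $I$ be the active block. The posterior probability $\pi_i$ of $I=i$ is proportional to $e^{\Psi(\sqrt bY_i)}$.

Consider the convex set
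$$\mathbb G=\{A:\|A\|_{\rm sp}\le C\sqrt d,\ \|A\|\le C\sqrt g\}.$$
All noise blocks $G_i$ lie in $\mathbb G$ with probability at least $1-Me^{-d}\ge1-\delta/3$.

We have $b\le d/\sqrt{\log D}$. So for large $d$, Lemma 6 applies at every point $\sqrt bA+tbV_q$ with $A\in\mathbb G$ and $t\in[0,1]$. At those points,
$$\|\nabla^2\Psi\|_{\rm op}\le C/g,\qquad\|\nabla\Psi\|^2\le Cb/g.\tag{8}$$

In particular, $A\mapsto\Psi(\sqrt bA)$ is Lipschitz on $\mathbb G$ with constant $Cb/\sqrt g\le C/\sqrt{\log D}$. Extend it to the whole space with the same constant. By Gaussian concentration and a union bound, its values at $G_1,\dots,G_M$ lie within $C$ of one another, except with probability $\delta/3$.

For the active block, Taylor's formula and (8) give
$$\big|\Psi(\sqrt bY_I)-\Psi(\sqrt bG_I)\big|\le b\,\big|\langle\nabla\Psi(\sqrt bG_I),V_q\rangle\big|+Cb^2/g.$$
The tensor $V_q$ is isotropic and independent of $G_I$. Given $G_I\in\mathbb G$, the first term therefore has second moment at most $Cb^3/g^2\le C$. The second term is at most $C$. So the difference is bounded by a constant, except with probability $\delta/3$.

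Thus $\max_i\pi_i\le C/M$ with probability at least $1-\delta$. The matrix $\mathbb E[UU^\top\mid Y]$ is block diagonal. Its $i$th block is $\pi_i(\nabla^2\Psi+\nabla\Psi\nabla\Psi^\top)$, evaluated at $\sqrt bY_i$. By (8),
$$\|\operatorname{Cov}(U\mid Y)\|_{\rm op}\le\|\mathbb E[UU^\top\mid Y]\|_{\rm op}\le Cb/D.$$
Since $b,r\le d$ and $D\ge d^3$, this is at most $\delta^3/r$ for large $d$. ∎

## Appendix H: Proofs of Corollaries 2 and 3

*Lower bounds.* The case $d<d_0(N)$ is handled as in Appendix F. For large $d$, choose
$$b=\max\Big\{\log(D/\delta),\ \min\big\{\sqrt{g/\log D},\ \sqrt{D/L}\big\}\Big\}.$$
This value is admissible in Lemma 2(b), and $\min\{bL,D/b\}\ge\Lambda_g/\log(D/\delta)$.

Theorem 2(i) with $g=d^2$ gives the lower bound of Corollary 2. With $g=d$ and $r=s$, it gives the second term of $H$ in Corollary 3. Theorem 2(ii) with $k=sd$ gives the first term, and the larger term is at least half of the sum.

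*Upper bound for slices.* Since $\mathbb S_{\rm slice}(r)\subseteq\mathbb S_{\rm tensor}(r)$, the procedure of Lemma 1(a) gives cost $C_{N,r}dL$. This suffices when $dL\le\sqrt{DL}$.

Otherwise $L>d^{N-2}$, so $\sqrt{DL}\ge d^2$. Use half of the calls to select $r$ slices by Lemma 2(a). Use the rest to estimate each selected slice by Lemma 1(b) with $q=2$. The cost is
$$C_{N,r}\big(\sqrt{DL}\log d+d^2\log^2d\big)\le C_{N,r}H\log^2d.$$

*Upper bound for fibers.* Differences lie in at most $D^{2s}$ subspaces of dimension $2sd$. Lemma 5, with a $1/2$-net of each unit ball, gives cost $C_NsdL$. This suffices when $L\le sd$.

Otherwise, use half of the calls to select $s$ fibers by Lemma 2(a). Use the rest to probe their $sd$ coordinates equally often, returning zero if there are too few calls. The cost is $C_N(s\Lambda_d\log d+s^2d^2)\le C_NH\log d$.

Theorem 1 completes both proofs. ∎
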